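# THE WORST-CASE OVERFITTING TIME OF GENERALIZED ADAPTIVE MOMENT ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized adaptive moment estimation (Game) equips AMSGrad with two exponents $(p,q)$, which are meant to narrow the gap between training and validation loss. We determine, up to constant factors, how many iterations pass before this gap can reach a small constant. The setting is convex, 1-Lipschitz, 1-smooth losses in unrestricted dimension, with $n$ examples processed in epochs of mini-batches of size $b$. The exponents and averaging coefficients are fixed. The worst case is taken over problems and constant base step sizes for which the iterates stay in the unit ball and all coordinate learning rates are at most $\eta\le1$. Plain SGD needs $\Omega(n/\eta)$ iterations to overfit. Game needs $\Theta(n/b+1/\eta+\eta^{-2/3}\log n)$ if $(1+p)q\ge1$, and only $\Theta(n/b+1/\eta+\log\log n)$ if $(1+p)q<1$ and $\beta_2>0$. The first formula also holds for AMSGrad and PAdam. When the learning rates are capped by a damping constant, the boundary moves to $q=1$. The hard problems use a polynomially small base step size and polynomial dimension. On them, Game nearly minimizes the training loss while its excess population loss stays above a constant.

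## 1 INTRODUCTION

Stochastic gradient descent (SGD) comes with a simple guarantee on validation performance. For smooth convex Lipschitz losses, $T$ steps of size $\eta$ on $n$ examples leave an expected generalization gap of $O(\eta T/n)$ (Hardt et al. (2016)). Adaptive methods are less well understood. Wilson et al. (2017) gave a least-squares problem on which several of them generalize much worse than gradient descent. That example does not quantify how early overfitting can begin when all learning rates are kept small.

Two extensions of AMSGrad (Reddi et al. (2018)) were designed with generalization in mind. PAdam (Chen & Gu (2018)) raises the second-moment buffer to a free power $p$. Game (GAME (2018)) also replaces squared gradients by $q$th powers, and merges two buffers into one. Its authors observe that the method approaches SGD as $q\to0$, and that $p$ and $q$ cannot be combined into one parameter when $\beta_2>0$. Their theorems concern optimization only, and the exponents in their rates depend on $(p,q)$ through the product $pq$. This leaves open what validation guarantee could accompany those theorems, and whether it distinguishes $p$ from $q$.

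The closest theory concerns algorithmic stability. Nguyen et al. (2022) proved upper bounds for momentum-free adaptive methods, which are exponential in $T$ for Adam. Attia & Koren (2021) showed that Nesterov's method is exponentially unstable on smooth convex losses. Instability alone does not imply overfitting. For nonsmooth losses, overfitting of gradient descent and multi-pass SGD was established by Amir et al. (2021), Schliserman et al. (2024), Livni (2024) and Vansover-Hager et al. (2025). From this line we borrow the ideas of storing the sample in the iterate and fitting a convex function to prescribed trajectories. We also use nearly orthogonal bad solutions, as in Feldman (2016).

Table 1: When the gap can reach a small constant, in the setting of Section 2. The last column assumes that $\eta T$ exceeds a constant.

| Method | First iteration at which this is possible | Largest $n$ for which it is possible at iteration $T$, full batch |
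|---|---|---|
| SGD (Hardt et al. (2016)) | $\Omega(n/\eta)$ | $O(\eta T)$ |
| AMSGrad, PAdam, and undamped Game with $(1+p)q\ge1$ or $\beta_2=0$ | $\Theta(n/b+1/\eta+\eta^{-2/3}\log n)$ | $\exp(\Theta(\eta^{2/3}T))$ |
| Undamped Game with $(1+p)q<1$ and $\beta_2>0$ | $\Theta(n/b+1/\eta+\log\log n)$ | $\exp(\exp(\Theta(T)))$ |

This paper contributes the last two rows of Table 1. Firstly, we bound the gap of Game for a constant base step size, bounded iterates and learning rates at most $\eta$. Secondly, for every sufficiently small base step size, we construct smooth convex problems on which Game overfits as early as these bounds permit, up to a constant factor. Hence no fixed $(p,q)$ recovers the guarantee of SGD, and two settings with the same product $pq$ can behave very differently. To our knowledge, the boundary $(1+p)q=1$, the doubly exponential phase and the exponent $2/3$ are new.

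## 2 PROBLEM SETUP

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$ and $(y)_+=\max(y,0)$. We fix $p,q>0$ and $\beta_1,\beta_2\in[0,1)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on these four numbers and may change between occurrences.

A problem consists of a loss $f(\boldsymbol x;\xi)$ on $\mathbb R^d$ and a distribution of $\xi$. For an i.i.d. sample $S=(\xi_1,\dots,\xi_n)$ with $n\ge3$, the population and training losses are

$$f(\boldsymbol x)=\mathbb E_\xi f(\boldsymbol x;\xi),\qquad f_S(\boldsymbol x)=\frac1n\sum_{j=1}^nf(\boldsymbol x;\xi_j).$$

The batch size $b$ divides $n$. A *schedule* splits $[n]$ into $n/b$ ordered batches in each epoch, independently of $S$. This covers random reshuffling, cyclic order and full-batch training.

Let $\boldsymbol g_t$ be the average gradient of batch $t$ at $\boldsymbol x_t$. Starting from $\boldsymbol x_1=\boldsymbol m_0=\hat{\boldsymbol v}_0=0$, Game performs in each coordinate

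$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad \hat v_t=\max\{\hat v_{t-1},\ \beta_2\hat v_{t-1}+(1-\beta_2)|g_t|^q\},\tag{1}$$

$$x_{t+1}=x_t-\lambda_tm_t,\qquad \lambda_t=\frac{\alpha}{\hat v_t^{\,p}+\epsilon}.\tag{2}$$

We call $\alpha$ the base step size and $\lambda_t$ the learning rate. If $\hat v_t=0$, then $m_t=0$ and we put $\lambda_t=0$. PAdam takes $q=2$ and lets $\hat v_t$ be the running maximum of the usual exponential average of $g_t^2$. AMSGrad is PAdam with $p=1/2$.

Given $\eta\in(0,1]$, we study two versions. The *undamped* version has $\epsilon=0$ and is the method of GAME (2018). The *damped* version has $\epsilon=\alpha/\eta$, so that $\lambda_t\le\eta$ automatically.

**Assumption 1.** *Each $f(\cdot\,;\xi)$ is convex and 1-Lipschitz, and its gradient is 1-Lipschitz.*

**Assumption 2.** *For every sample, every schedule and every $t\le T$, all learning rates are at most $\eta$ and $\|\boldsymbol x_t\|\le1$.*

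Assumption 2 excludes failures caused by oversized steps or divergence. Define

$$\Gamma(n,b,\eta,T)=\sup\ \mathbb E\,[f(\boldsymbol x_T)-f_S(\boldsymbol x_T)],$$

where the supremum is over dimensions, problems, schedules and $\alpha>0$ satisfying both assumptions. The *overfitting time* at level $\gamma$ is the least $T$ with $\Gamma\ge\gamma$.

## 3 SENSITIVITY OF THE GAME UPDATE

Our analysis rests on two observations about a single coordinate. Firstly, the buffer is a maximum of weighted sums:

$$\hat v_t=\max_{\rho\in\mathcal W_t}\sum_{s=1}^t\rho_s|g_s|^q.\tag{3}$$

This follows by induction, with $\mathcal W_t$ consisting of $(\rho,0)$ and $(\beta_2\rho,1-\beta_2)$ for $\rho\in\mathcal W_{t-1}$. The weights are nonnegative, sum to at most one, and do not depend on the gradients. In particular, $\hat v_t$ is nondecreasing in each $|g_s|$, and it dominates the exponential average of $|g_s|^q$. With $N_t=\max_{s\le t}|g_s|$, we have

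$$(1-\beta_2)N_t^q\le\hat v_t\le N_t^q,\qquad |m_t|\le N_t\le C\hat v_t^{1/q}.\tag{4}$$

PAdam has all these properties too, with a different set $\mathcal W_t$.

Secondly, $\hat v_t^{1/q}$ is a norm of the gradient history when $q\ge1$, but it need not be Lipschitz when $q<1$. For $0<\sigma<1$, the histories $(\sigma,1)$ and $(0,1)$ give buffers with ratio $1+\beta_2\sigma^q$. Without damping, the small first gradient forces $\alpha\le\eta\sigma^{pq}$. The two resulting steps can therefore differ by order $\eta\sigma^{(1+p)q}$. This suggests the exponent

$$\kappa=\begin{cases}\min\{1,(1+p)q\}&\text{for undamped Game with }\beta_2>0,\\ \min\{1,q\}&\text{for damped Game with }\beta_2>0,\\ 1&\text{for Game with }\beta_2=0,\text{ and for PAdam and AMSGrad.}\end{cases}\tag{5}$$

All results below apply to every method listed in (5).

**Lemma 1.** *Consider two scalar gradient sequences whose learning rates are at most $\eta$ up to time $t$. Let $\delta=\max_{s\le t}|g_s-g'_s|$ and $\bar m=\max\{|m_t|,|m'_t|\}$. Then*

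$$|\lambda_tm_t-\lambda'_tm'_t|\le C\eta\,(\delta+\bar m^{1-\kappa}\delta^\kappa).$$

*Proof.* See Appendix A. □

## 4 GENERALIZATION ANALYSIS FOR GAME

We first bound the gap from above and then construct matching problems. Throughout, we write $\tau=\eta T$ and

$$\Phi(y)=\begin{cases}\eta^{-2/3}\log y&\text{if }\kappa=1,\\ \log\log y&\text{if }\kappa<1.\end{cases}$$

### 4.1 UPPER BOUND ON THE GAP

**Theorem 1** (upper bound). *Under Assumptions 1 and 2, for every $T\ge1$,*

$$\Gamma\le2\min\{bT/n,\ \eta T\},\tag{6}$$

$$\Gamma\le\begin{cases}2b^{-1}\exp(C\eta^{2/3}T)&\text{if }\kappa=1,\\ CT^C\,b^{-\kappa^T}&\text{if }\kappa<1.\end{cases}\tag{7}$$

*These bounds remain true without convexity.*

*Proof.* See Appendix B. □

**Remark 1.** The intuition for the exponent $2/3$ is that the buffer never decreases. In $k$ steps, a perturbation of size $\delta$ can be recorded in $k$ different coordinates of $\hat{\boldsymbol v}$. These records alter every later step by about $\eta\sqrt k\,\delta$. After $k$ more steps they have produced a displacement of $\eta k^{3/2}\delta$, which matches $\delta$ when $k\approx\eta^{-2/3}$.

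### 4.2 LOWER BOUND ON THE GAP

The construction has two steps. A lemma first shows how to amplify one bit of information. The theorem then applies it to a codeword describing the whole sample.

Put $\mu=(\alpha/\eta)^{1/(pq)}$, and let $\iota=0$ in the undamped version and $\iota=1$ in the damped version. For $\nu\in\{2^k\mu:k\in\mathbb Z\}$, a *coordinate with unit $\nu$* follows the method with learning rate

$$\lambda_t=\frac{\eta}{(\hat v_t/\nu^q)^p+\iota}.\tag{8}$$

Ordinary coordinates have unit $\mu$. Larger units will be simulated by duplicating coordinates.

A *pair system* is a finite list of pairs of coordinates, where the two members of a pair share a unit, together with prescribed gradients for $1\le t\le T$. We write the gradients of pair $k$ as $u_{t,k}\pm h_{t,k}$ and the resulting positions as $y_{t,k}\pm w_{t,k}$. Changing the sign of all the $\boldsymbol h_t$ changes the sign of all the $\boldsymbol w_t$. This sign is the bit to be amplified. Let

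$$\boldsymbol G_t=(\boldsymbol u_t,\boldsymbol h_t),\qquad P(s,t)=\langle\boldsymbol h_s,\boldsymbol w_t-2\boldsymbol h_t\rangle.$$

Negative values of $P$ are the obstacle to realizing both signs with one smooth convex function.

**Lemma 2.** *For each $\omega\in(0,1]$ there are constants $c_*\in(0,1]$ and $C$, depending also on $\omega$, with the following property. Let $0<\chi\le1/16$, let $E\ge1$ be an integer, and let $T\ge C(E+1/\eta+\Phi(1/\chi))$. Then there is a pair system with at most $T$ pairs, units in $[(\chi/T)^C,1]$ and learning rates at most $\eta$, such that:*

1. *$\boldsymbol h_t=\boldsymbol w_t=0$ for $t\le E$;*
2. *$\|\boldsymbol G_t\|\le\omega/\tau$ and $\|\boldsymbol G_{t+1}-\boldsymbol G_t\|\le\omega/(\tau T)$;*
3. *$P(s,t)\ge-\chi$ for all $s,t\le T$;*
4. *$\|\boldsymbol w_t\|\ge c_*$ for $T/2\le t\le T$.*

*Proof.* See Appendix C. □

**Theorem 2** (lower bound). *There are constants $c_0,C>0$ such that the following holds whenever*

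$$T\ge C\left(\frac nb+\frac1\eta+\Phi(n)\right),\qquad 0<\alpha\le\eta\,(nT)^{-C}.$$

*There is a problem in dimension $d\le CnT(\eta/\alpha)^{2/(pq)}$ satisfying Assumptions 1 and 2 on which, for every sample, every schedule and every $t\in[T/2,T]$,*

$$f_S(\boldsymbol x_t)-\inf f_S\le\frac1{\eta T},\qquad f(\boldsymbol x_t)-f_S(\boldsymbol x_t)\ge c_0,\qquad f(\boldsymbol x_t)-\inf f\ge c_0.$$

*Proof.* See Appendix D. □

**Remark 2.** The conclusion holds with probability at least $1/2$ for the randomly selected output analyzed in GAME (2018). A small $\alpha$ is natural in high dimension. If a unit gradient is spread evenly over $d$ coordinates, the undamped learning rates have order $\alpha d^{pq/2}$.

## 5 CONSEQUENCES FOR PARAMETER SELECTION

**Corollary 1.** *Fix $\gamma\in(0,c_0]$, and allow constants to depend on $\gamma$. In the setting of Section 2, the overfitting time at level $\gamma$ is*

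$$\Theta\big(n/b+1/\eta+\Phi(n)\big).$$

*For full-batch training with $\eta T\ge C$, the largest $n$ with $\Gamma\ge\gamma$ is $\exp(\Theta(\eta^{2/3}T))$ if $\kappa=1$, and $\exp(\exp(\Theta(T)))$ if $\kappa<1$.*

*Proof.* Suppose that $\Gamma\ge\gamma$. By (6), $T\ge cn/b$ and $\eta T\ge c$.

If $\kappa=1$, then (7) gives $\log b\le C\eta^{2/3}T+C$. Moreover,

$$\eta^{2/3}T=(\eta T)^{2/3}T^{1/3}\ge c\,(1+\log(n/b)).$$

Hence $\log n\le C\eta^{2/3}T$.

If $\kappa<1$, then (7) gives $\log b\le C\kappa^{-T}\log(2T)$. Since $n/b\le CT$, we obtain $\log\log n\le CT$.

Thus $T\ge c(n/b+1/\eta+\Phi(n))$ is necessary for $\Gamma\ge\gamma$. By Theorem 2, the same condition with a larger constant is sufficient. Solving for $T$, or for $n$ when $b=n$, proves both claims. □

We first compare with non-adaptive methods. An SGD step on a smooth convex loss is nonexpansive (Hardt et al. (2016)). Replacing an example therefore separates two runs by at most $2\eta/b$ each time it is used, and averaging over examples bounds the gap by $2\eta T/n$. Take $b=1$, $\eta=n^{-1/2}$ and a sufficiently large constant number of epochs. Then SGD has gap $O(n^{-1/2})$, whereas Game can have a constant gap for every fixed $(p,q)$.

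Even on nonconvex losses, the distance between two neighbouring runs of full-batch gradient descent obeys $\delta_{t+1}\le(1+\eta)\delta_t+2\eta/n$. Its gap is at most $2e^{\eta T}/n$. For small $\eta$ and large $n$, AMSGrad can therefore overfit a *convex* problem sooner than gradient descent can overfit any *nonconvex* one with the same Lipschitz and smoothness constants.

We next compare settings of undamped Game with $\beta_2>0$. The pair $(p,q)=(1/2,1)$ used in the experiments of GAME (2018) lies in the more stable phase. The pair $(2,1/4)$ has the same product, and hence the same order of optimization guarantee, but lies in the doubly exponential phase. Lowering $q$ at fixed $p$ always leads into that phase. Since our constants depend on $q$, this is consistent with the method approaching SGD as $q\to0$ on a fixed problem.

The two phases have overfitting times of the same order once $n/b+1/\eta\ge\log^3n$. Their full-batch sample requirements, however, are given by Corollary 1 for every $\eta\le1$.

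## 6 CONCLUSIONS AND FUTURE WORKS

We have determined the dimension-free overfitting time of Game, PAdam and AMSGrad on smooth convex Lipschitz losses, for a constant base step size, bounded iterates and bounded learning rates. No fixed choice of exponents yields the validation guarantee of SGD. The additional parameter of Game has a role separate from $p$: below an explicit boundary, the full-batch sample requirement becomes doubly exponential in the number of iterations.

These are worst-case statements with large constants, and they do not contradict good performance on particular datasets. Fixed dimension, decaying step sizes and hyperparameters that vary with $n$ remain open.

## REFERENCES

- I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and regularization doesn't help). arXiv:2102.01117, 2021.
- A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. arXiv:2102.02167, 2021.
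- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- J. Chen and Q. Gu. Closing the generalization gap of adaptive gradient methods in training deep neural networks. arXiv:1806.06763, 2018.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- GAME. *Generalized Adaptive Moment Estimation*. Manuscript, 2018.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.
- H. Nguyen, H. Pham, S. J. Reddi and B. Póczos. On the algorithmic stability and generalization of adaptive optimization methods. arXiv:2211.03970, 2022.
- S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients. arXiv:2401.12058, 2024.
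- A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.
- S. Vansover-Hager, T. Koren and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
- A. Wilson, R. Roelofs, M. Stern, N. Srebro and B. Recht. The marginal value of adaptive gradient methods in machine learning. *NeurIPS*, 2017.

APPENDIX

## A PROOF OF LEMMA 1

We drop the index $t$ and assume by symmetry that $\hat v\le\hat v'$. Note that $|m-m'|\le\delta$. If $\hat v=0$, then $m=0$ and the claim follows. Otherwise $1\ge\lambda'/\lambda\ge(\hat v/\hat v')^p$, and so

$$|\lambda m-\lambda'm'|\le\eta\delta+Z,\qquad Z=\lambda|m|\big(1-(\hat v/\hat v')^p\big).$$

Put $R=\hat v^{1/q}$, so that $|m|\le CR$ by (4). We use the inequality $1-y^a\le\max(1,a)(1-y)$ for $y\in[0,1]$ and $a>0$.

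*Case 1: $q\ge1$ or $\beta_2=0$.* If $q\ge1$, then (3) and Minkowski's inequality give $(\hat v')^{1/q}-R\le\delta$. The same holds if $\beta_2=0$, because then $R=N_t$. Therefore $Z\le C\eta|m|\delta/R\le C\eta\delta$.

*Case 2: $q<1$, $\beta_2>0$, damped.* By (3) and subadditivity of $y^q$, we have $\hat v'-\hat v\le\delta^q$. Therefore $Z\le C\eta|m|(\delta/R)^q\le C\eta|m|^{1-q}\delta^q$.

*Case 3: $q<1$, $\beta_2>0$, undamped.* Let $\mu=(\alpha/\eta)^{1/(pq)}$. The bound on the learning rates means that every buffer value is either zero or at least $\mu^q$. So if $|g_s|<\mu$, then either $\hat v_{s-1}\ge\mu^q$ or $g_s=0$.

It follows that neither run changes when $|g|^q$ is replaced in (1) by

$$\varphi(g)=\min\{|g|^q,\ \mu^{q-1}|g|\}.$$

This function is $\mu^{q-1}$-Lipschitz. Applying (3) with both $|g|^q$ and $\varphi$, and using $q\le\kappa\le1$, we get

$$\hat v'-\hat v\le\min\{\delta^q,\mu^{q-1}\delta\}\le\mu^{q-\kappa}\delta^\kappa.$$

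Consequently

$$Z\overset{(a)}\le C\eta|m|\left(\frac\mu R\right)^{(1+p)q-\kappa}\left(\frac\delta R\right)^\kappa\overset{(b)}\le C\eta|m|^{1-\kappa}\delta^\kappa,$$

where $(a)$ uses $\lambda=\eta(\mu/R)^{pq}$, and $(b)$ uses $\mu\le R$, $\kappa\le(1+p)q$ and $|m|\le CR$. □

## B PROOF OF THEOREM 1

Fix the schedule. Let $\boldsymbol x_t^{(j)}$ be the run with $\xi_j$ replaced by an independent copy. The exchange argument of Bousquet & Elisseeff (2002) gives

$$\mathbb E[f(\boldsymbol x_T)-f_S(\boldsymbol x_T)]=\frac1n\sum_j\mathbb E\big[f(\boldsymbol x_T^{(j)};\xi_j)-f(\boldsymbol x_T;\xi_j)\big]\le\frac1n\sum_j\mathbb E\|\boldsymbol x_T^{(j)}-\boldsymbol x_T\|.$$

Each step has norm at most $\eta$, so each distance is at most $2\min\{1,\eta T\}$. The distance vanishes for unused indices, and at most $bT$ indices have been used. This proves (6).

Next fix $j$, mark the modified run with a prime, and put

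$$y_t=\frac2b+\max_{s\le t}\|\boldsymbol x_s-\boldsymbol x'_s\|,\qquad Y_t=\Big(\sum_{s\le t}y_s^2\Big)^{1/2}.$$

The Lipschitz and smoothness conditions give $\|\boldsymbol g_s-\boldsymbol g'_s\|\le y_s$. The quantities in Lemma 1, taken for each coordinate $i$, therefore satisfy $\sum_i\delta_i^2\le Y_t^2$ and $\sum_i\bar m_i^2\le2$. By Hölder's inequality, $\sum_i\bar m_i^{2(1-\kappa)}\delta_i^{2\kappa}\le2Y_t^{2\kappa}$. Hence

$$y_{t+1}\le y_t+C\eta\,(Y_t+Y_t^\kappa).\tag{9}$$

If $\kappa=1$, write (9) as $y_{t+1}\le y_t+C_1\eta Y_t$ with $C_1\ge1$, and let $r=2C_1\eta^{2/3}$. Suppose that $y_s\le\frac2b(1+r)^{s-1}$ for all $s\le t$, which is true for $t=1$. Summing a geometric series gives

$$C_1\eta Y_t\le C_1\eta\sqrt{1+1/r}\cdot\frac2b(1+r)^{t-1}\le r\cdot\frac2b(1+r)^{t-1},$$

since $1+1/r\le2\eta^{-2/3}$. The bound thus extends to $t+1$, and $y_T\le2e^{rT}/b$.

If $\kappa<1$, we use $y_t\le4$ and $Y_t\le\sqrt T\,y_t$ in (9) to get $y_{t+1}\le C\sqrt T\,y_t^\kappa$. Iterating yields

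$$y_T\le(C\sqrt T)^{1/(1-\kappa)}(2/b)^{\kappa^{T-1}}.$$

This proves (7). Convexity was not used. □

## C PROOF OF LEMMA 2

By enlarging $C$ in the hypothesis, we may assume that $\tau$, and hence $T\ge\tau$, exceeds any given constant.

Say that a coordinate is *tuned to* $a>0$ if its unit is the largest allowed $\nu$ with $\nu^q\le(1-\beta_2)a^q$. For such a coordinate, any buffer value $v\ge(1-\beta_2)a^q$ and any $\zeta\in[0,1]$, formula (8) gives

$$c\eta\,(a^q/v)^p\le\lambda(v)\le\eta,\qquad \frac{\lambda((1+\zeta)v)}{\lambda(v)}\le\frac2{1+(1+\zeta)^p}\le1-c\zeta.\tag{10}$$

We mark the two members of a pair by $+$ and $-$. Then

$$2w_t=\sum_{s<t}(\lambda_s^-m_s^--\lambda_s^+m_s^+).\tag{11}$$

**Step 1: chains of stages.** A *stage* on a time interval $(t_0,t_1]$ is a pair system with $\boldsymbol h_t=0$ for $t\le t_0$. Then also $\boldsymbol w_t=0$ for $t\le t_0$, so $P(s,t)=0$ whenever $\min(s,t)\le t_0$. The stage has *cost* $\mathsf c\ge0$ and *yield* $\mathsf y\ge0$ if

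$$P(s,t)\ge-\mathsf c\ \text{ for all }s,t\le T,\qquad P(s,t)\ge\mathsf y\ \text{ when }\min(s,t)>t_1.$$

A *chain* consists of stages on disjoint coordinates and consecutive intervals, where each yield is at least the next cost.

The function $P$ of a chain is the sum of those of its stages. For given $s,t$, only the stage whose interval contains $\min(s,t)$ can contribute a negative amount. Its predecessor, if there is one, compensates for it. Thus $P$ is at least minus the cost of the first stage.

**Step 2: a recording stage.** Let $\zeta_0=\min\{1,(1-\beta_2)(2^q-1)/2\}$, and fix an integer $t_*\ge1$ with $\beta_2^{t_*}\le\zeta_0$. Take integers $t_0\ge t_*$ and $W,K\ge1$, and an amplitude $a>0$.

Let $\pi$ be the function that equals $0$ on $(-\infty,0]$, equals $1$ at $1$, equals $K^{-1/2}$ on $[2,\infty)$, and is linear on $[0,1]$ and $[1,2]$. Use $K$ pairs tuned to $a$, and prescribe for all $t\ge1$

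$$u_{t,k}=a,\qquad h_{t,k}=a\,\pi\!\left(\frac{t-s_k}W\right),\qquad s_k=t_0+2W(k-1).$$

Every coordinate first receives the gradient $a$, so its learning rates are at most $\eta$ by (10).

Fix a pair $k$. Since $|g_s^+|\ge a\ge|g_s^-|$ for all $s$, we always have $\lambda^-\ge\lambda^+$ and $\hat v^-\le a^q$. At time $s_k+W$ the gradient $g^+$ equals $2a$. Comparing with the exponential average, from that time on

$$\hat v^+\ge\big(1-\beta_2^{t_*}+(1-\beta_2)(2^q-1)\big)a^q\ge(1+\zeta_0)a^q.$$

Then (10), applied with $v=a^q$, gives $\lambda^--\lambda^+\ge c\eta$.

Write $m_s^\pm=(1-\beta_1^s)a\pm\bar h_s$, where $\bar h$ is the exponential average of $h$. For some constant $c_1\in(0,1]$, the first part contributes at least $8c_1\eta a(t-s_k-W)_+$ to (11). The second part contributes at least

$$-2\eta\sum_{s<t}h_{s,k}\ge-2\eta a\big(2W+K^{-1/2}(t-s_k-W)_+\big).$$

From now on assume $K\ge K_0:=\lceil4096/c_1^2\rceil$. Adding the two contributions gives

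$$w_{t,k}\ge2\eta a\big(c_1(t-s_k-W)_+-W\big).$$

In particular, with $t_1=t_0+3KW$,

$$w_{t,k}\ge-2\eta aW\ \text{ always},\qquad w_{t,k}\ge c_1\eta aWK\ \text{ for }t>t_1.\tag{12}$$

At any time, at most one entry of $\boldsymbol h_t$ exceeds $aK^{-1/2}$. Hence $\|\boldsymbol h_t\|^2\le2a^2$ and $\sum_kh_{t,k}\le2a\sqrt K$. After $t_1$, all entries equal $aK^{-1/2}$. Writing $R=\eta WK^{3/2}$, we have obtained a stage of length $3KW$ with

$$\mathsf c=4a^2(R/K+1),\qquad\mathsf y=a^2(c_1R-2),\tag{13}$$

provided that $c_1R\ge2$.

**Step 3: a chain of recording stages.** Put $W_0=\lfloor T/(48K_0)\rfloor$ and $a_0=\omega/(192K_0\tau)$. For large $\tau$, we have $W_0\ge T/(96K_0)\ge1/\eta$. Place stages $j=J,J-1,\dots,0$ in this order, with parameters

$$a_j=8^{-j}a_0,\qquad W_j=\lceil8^{-j}W_0\rceil,\qquad K_j=K_0\min\{4^j,\lceil\eta^{-2/3}\rceil\}.$$

Whichever term attains the minimum, $R_j\ge K_0^{3/2}$. Also $R_j\le8R_{j+1}$. Therefore

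$$256\,(R_j/K_j+1)+2\le2048R_{j+1}/K_0+258\le c_1R_{j+1}.$$

By (13), the yield of stage $j+1$ covers the cost of stage $j$, so we have a chain. Its first cost is at most

$$4a_0^2\,64^{-J}\big(\tau\sqrt{K_0}\,2^J+1\big)\le2^{-J},$$

and its length is

$$3\sum_jK_jW_j\le T/8+6K_0(J+1)\eta^{-2/3}.\tag{14}$$

We have $\|\boldsymbol G_t\|^2\le2\sum_jK_ja_j^2\le4K_0a_0^2$. Between consecutive times at most one entry of $\boldsymbol G_t$ changes, by at most $\max_ja_j/W_j\le a_0/W_0$. So this chain satisfies property 2 with $\omega/2$ in place of $\omega$.

After the chain ends, (12) gives

$$\|\boldsymbol w_t\|\ge c_1\eta a_0W_0\ge\frac{c_1\omega}{192\cdot96\,K_0^2}=:c_*.\tag{15}$$

**Step 4: two-step stages when $\kappa<1$.** In this case the method is Game and $\beta_2>0$. Let $a=T^{-4}$ and $\sigma\in(0,1)$. Take one pair, tuned to $\sigma a$ in the undamped version and to $a$ in the damped version. Its gradients $(g^+,g^-)$ are zero up to time $t_0$, and then

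$$(\sigma a,0)\ \text{ at }t_0+1,\qquad(a,a)\ \text{ at }t_0+2,\qquad(e,-e)\ \text{ afterwards},$$

where $e>0$ is chosen below. All learning rates are at most $\eta$.

At time $t_0+2$, we have $\hat v^-=(1-\beta_2)a^q$ and $\hat v^+=(1+\beta_2\sigma^q)\hat v^-$. By (10), $\lambda^-$ is at least $c\eta\sigma^{pq}$ in the undamped version and at least $c\eta$ in the damped version. In both versions, (10) then gives $\lambda^--\lambda^+\ge c\eta\sigma^\kappa$. At later times $\lambda^-\ge\lambda^+$, by the monotonicity in (3).

Split the momenta in (11) according to the three inputs. For a constant $c_2\in(0,1]$ and $t_0+3\le t\le T$, this gives

$$2w_t\ge-\eta\sigma a+8c_2\eta a\sigma^\kappa-2\eta Te.$$

Choose $e=c_2a\sigma^\kappa/T$, and suppose that $\sigma^{1-\kappa}\le2c_2$. For $t\ge t_0+3$ we get $w_t\ge2\tau e$, and hence $w_t-2h_t\ge e$. For $t\le t_0+2$ we have $w_t-2h_t\ge-\sigma a$. Finally, $0\le h_s\le a\sigma^\kappa$ for all $s$. We have obtained a stage of length two with

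$$\mathsf c=a^2\sigma^{1+\kappa},\qquad\mathsf y=(c_2/T)^2a^2\sigma^{2\kappa}.$$

Fix $\vartheta$ with $2\kappa/(1+\kappa)<\vartheta<1$. Take $\sigma_0=T^{-C}$, with $C$ so large that every $\sigma\le\sigma_0$ satisfies

$$\sigma^{1-\kappa}\le2c_2,\qquad(c_2/T)^2\sigma^{2\kappa}\ge\sigma^{\vartheta(1+\kappa)}.$$

Define $\sigma_{j+1}=\sigma_j^{1/\vartheta}$, and let $J'$ be the least index with $\sigma_{J'}\le\chi$. The stages with parameters $\sigma_{J'},\dots,\sigma_0$ form a chain of length at most $C\log\log(1/\chi)$. Its first cost is at most $\chi$, and its last yield is at least $T^{-C}$. Minimality of $J'$ gives $\sigma_{J'}\ge\min\{\sigma_0,\chi^{1/\vartheta}\}$.

This chain has at most $T$ pairs, so $\|\boldsymbol G_t\|\le\sqrt T\,a\le\omega/(4\tau T)$. It also satisfies property 2 with $\omega/2$.

**Step 5: assembly.** Start at time $E+t_*$. If $\kappa=1$, use Step 3 with $J=\lceil\log_2(1/\chi)\rceil$. If $\kappa<1$, use Step 4 followed by Step 3, taking $J\le C\log T$ large enough that $2^{-J}$ is below the last yield of Step 4.

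We have

$$\eta^{-2/3}\log T\le3T\tau^{-2/3}.\tag{16}$$

By (14), (16) and the hypothesis on $T$, the whole chain ends before $T/2$ in both cases. Properties 1 and 2 hold by construction, property 3 follows from Step 1, and property 4 is (15).

No stage has more pairs than its length, so there are at most $T$ pairs. The bounds on $J$ and $\sigma_{J'}$ place all units in $[(\chi/T)^C,1]$. □

## D PROOF OF THEOREM 2

We need the smooth convex interpolation theorem of Taylor et al. (2017), together with a bound on the gradient. We include the short proof.

**Lemma 3.** *Suppose that finitely many triples $(\boldsymbol x_i,\boldsymbol g_i,F_i)$ satisfy $\|\boldsymbol g_i\|\le B$ and, for all $i,j$,*

$$Q_{ij}:=F_i-F_j-\langle\boldsymbol g_j,\boldsymbol x_i-\boldsymbol x_j\rangle-\|\boldsymbol g_i-\boldsymbol g_j\|^2\ge0.$$

*Then some convex, $B$-Lipschitz, $\frac12$-smooth function $F$ has $F(\boldsymbol x_i)=F_i$ and $\nabla F(\boldsymbol x_i)=\boldsymbol g_i$ for all $i$.*

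*Proof.* The function

$$\Psi(\boldsymbol g)=\max_i\{\langle\boldsymbol x_i,\boldsymbol g\rangle-F_i+\|\boldsymbol g-\boldsymbol g_i\|^2\}$$

is 2-strongly convex. So $F(\boldsymbol x)=\max_{\|\boldsymbol g\|\le B}\{\langle\boldsymbol x,\boldsymbol g\rangle-\Psi(\boldsymbol g)\}$ is convex and $\frac12$-smooth, and its gradient is the maximizer. We have $\langle\boldsymbol x_j,\boldsymbol g\rangle-\Psi(\boldsymbol g)\le F_j-\|\boldsymbol g-\boldsymbol g_j\|^2$. The hypothesis gives equality at $\boldsymbol g=\boldsymbol g_j$. □

Let $\xi$ be uniform on $[2n]$, and let $A$ be the set of values occurring in $S$. Put $E=n/b$ and $V=1/(16\tau)$. We may again assume that $\tau$ exceeds any given constant.

For every sample and schedule, we prescribe a run of the method in three blocks of coordinates. At each time $t\le T$, each block supplies a position, a gradient and a value for Lemma 3. We concatenate the positions and gradients and add the values, so $Q$ is a sum over the blocks. Below, $Q$ compares time $t$ of a run with set $A$ (index $i$) to time $s$ of a run with set $A'$ (index $j$). We write $\Delta=(t-s)^2/(\tau T^2)$.

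**Step 1: a clock.** One coordinate $r$, tuned to $V$, receives the gradient $\psi_t=-V(2-t/T)$. By (4) and (10), its learning rates are at most $\eta$, and $r_{t+1}-r_t\ge c\eta V$. Assign the value

$$\sum_{k<t}\tfrac12(\psi_k+\psi_{k+1})(r_{k+1}-r_k).$$

Since $\psi_t$ has slope $V/T$, for either order of $s$ and $t$ we get

$$Q^{\rm clock}\ge c\eta V\cdot\frac VT\cdot\frac{(t-s)^2}2-\frac{V^2(t-s)^2}{T^2}\ge c_3\Delta\tag{17}$$

once $\tau$ is large. Fix $\omega\le1/16$ with $2\omega^2\le c_3$, and let $c_*$ be the corresponding constant of Lemma 2.

**Step 2: a memory.** A block $\boldsymbol z\in\mathbb R^{2n}$, tuned to $V/n$, receives the gradient $\ell\boldsymbol z_t-V\boldsymbol\pi_t$. Here $\pi_{t,\xi}$ is the fraction of batch $t$ equal to $\xi$, and $\ell\in(0,V]$ is chosen below.

Coordinate $\xi$ stays at zero until $\xi$ appears, so its first nonzero gradient has magnitude at least $V/n$. The learning rates are therefore at most $\eta$. By induction, the gradients have norm at most $2V$ and $\|\boldsymbol z_t\|\le2V\tau\le1$. By (10), nonzero learning rates are at least $c\eta n^{-pq}$.

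The input $-V\boldsymbol\pi_t$ only increases $z_\xi$. At the first appearance of $\xi$, it does so by at least $c\eta n^{-pq}V/n$. This is at least $2\zeta$, where $\zeta=c_4n^{-1-pq}/T$ and $c_4\le1/16$ is a constant independent of $\ell$. The input $\ell\boldsymbol z_t$ changes $z_\xi$ by at most $T\ell$ in total. Choose $\ell=\zeta/T\le V$. For $E<t\le T$ we obtain

$$z_{t,\xi}\ge\zeta\ \text{ if }\xi\in A,\qquad z_{t,\xi}=0\ \text{ if }\xi\notin A.\tag{18}$$

For Lemma 3, this block supplies the gradient $\ell\boldsymbol z_t$ and the value $\ell\|\boldsymbol z_t\|^2/2$. The input $-V\boldsymbol\pi_t$ will come from a separate linear term of the loss. Thus

$$Q^{\rm mem}=(\ell/2-\ell^2)\|\boldsymbol z_t-\boldsymbol z'_s\|^2\ge\frac\ell4\|\boldsymbol z_t-\boldsymbol z'_s\|^2.\tag{19}$$

**Step 3: amplifiers.** Let $\chi=\ell\zeta^2/8$, so that $(nT)^{-C}\le\chi\le1/16$. Then $\Phi(1/\chi)\le C(\Phi(n)+\eta^{-2/3}\log T)$. By (16) and the hypothesis on $T$, Lemma 2 applies.

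Choose $D\le Cn$, with $2D$ a power of four, and vectors $\boldsymbol\theta^A\in\{\pm1\}^D$ indexed by $A\subseteq[2n]$, such that

$$\rho(A,A'):=\langle\boldsymbol\theta^A,\boldsymbol\theta^{A'}\rangle/D\quad\text{satisfies}\quad|\rho(A,A')|\le c_*/2\ \text{ for }A\ne A'.$$

Such vectors exist. By Hoeffding's inequality, independent random vectors fail with probability at most $2\cdot16^ne^{-Dc_*^2/8}$, which is below one for suitable $D$.

Take $D$ copies of the pair system, with all gradients and units divided by $\sqrt{2D}$. By (8), this divides the positions by $\sqrt{2D}$ and preserves the learning rates. In copy $k$, multiply $\boldsymbol h_t$ by $\theta_k^A$, which multiplies $\boldsymbol w_t$ by the same sign.

With $\boldsymbol X_t=(\boldsymbol y_t,\boldsymbol w_t)$, assign to the whole block the value $\phi_t=\sum_{k<t}\langle\boldsymbol G_k,\boldsymbol X_{k+1}-\boldsymbol X_k\rangle$. Expanding the inner products gives

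$$Q^{\rm amp}=\big[\phi_t-\phi_s-\langle\boldsymbol G_s,\boldsymbol X_t-\boldsymbol X_s\rangle\big]-\|\boldsymbol G_t-\boldsymbol G_s\|^2+(1-\rho(A,A'))\,P(s,t).$$

Up to sign, the bracket is the sum of $\langle\boldsymbol G_k-\boldsymbol G_s,\boldsymbol X_{k+1}-\boldsymbol X_k\rangle$ over the $|t-s|$ steps between $s$ and $t$. Property 2 gives $\|\boldsymbol G_k-\boldsymbol G_s\|\le\omega|t-s|/(\tau T)$ and $\|\boldsymbol X_{k+1}-\boldsymbol X_k\|\le\eta\omega/\tau=\omega/T$. The first two terms of $Q^{\rm amp}$ therefore total at least $-2\omega^2\Delta$, which is covered by (17).

By property 1, the last term vanishes unless $A\ne A'$ and $s,t>E$. In that case it is at least $-2\chi$ by property 3, while (18) and (19) give $Q^{\rm mem}\ge\ell\zeta^2/4=2\chi$.

Thus $Q\ge0$ for all pairs of triples. The supplied gradients have norm at most $2V+V+\omega/\tau\le4V$. Let $F$ be the function given by Lemma 3 with $B=4V$.

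**Step 4: the loss.** The full prescribed gradients have norm at most $5V\le1/(2\tau)$. So all prescribed positions lie in the ball of radius $1/2$. Let $\mathcal C_\xi$ be the convex hull of all positions of all prescribed runs whose sample contains $\xi$. Define

$$f(\boldsymbol x;\xi)=F(\boldsymbol x)-Vz_\xi+H\big(\operatorname{dist}(\boldsymbol x,\mathcal C_\xi)\big),\qquad H(y)=\begin{cases}y^2/4&y\le1,\\(2y-1)/4&y>1.\end{cases}$$

The last term is half the Moreau envelope of the distance function, so it is convex, $\frac12$-Lipschitz and $\frac12$-smooth. The first two terms together are convex, $1/(2\tau)$-Lipschitz and $\frac12$-smooth. Hence Assumption 1 holds.

At a prescribed position, the last term and its gradient vanish for every $\xi\in A$. The mini-batch gradient there is thus exactly the prescribed one. By induction on $t$, the method follows the prescribed run for every sample and schedule. Hence Assumption 2 holds.

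**Step 5: training and population loss.** Fix $t\in[T/2,T]$. For any $\boldsymbol x$, put $R=\|\boldsymbol x-\boldsymbol x_t\|$. Since $\operatorname{dist}(\boldsymbol x,\mathcal C_\xi)\ge R-1$,

$$f_S(\boldsymbol x)-f_S(\boldsymbol x_t)\ge-\frac R{2\tau}+\frac12\Big(R-\frac32\Big)_+\ge-\frac1\tau.$$

This proves the first claim.

Let $\boldsymbol e$ be the unit vector along the part of $\boldsymbol x_t$ that is antisymmetric within the pairs. Then $\langle\boldsymbol e,\boldsymbol x_t\rangle=\|\boldsymbol w_t\|\ge c_*$. For a position $\boldsymbol x'_s$ of a run with $A'\ne A$,

$$\langle\boldsymbol e,\boldsymbol x'_s\rangle=\rho(A,A')\frac{\langle\boldsymbol w_t,\boldsymbol w_s\rangle}{\|\boldsymbol w_t\|}\le\frac{c_*}2,$$

because $\|\boldsymbol w_s\|\le1$. Consequently $\operatorname{dist}(\boldsymbol x_t,\mathcal C_\xi)\ge c_*/2$ for every $\xi\notin A$. Such values have probability at least $1/2$.

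The last term of the loss therefore contributes at least $c_*^2/32$ to $f(\boldsymbol x_t)$. It contributes nothing to $f_S(\boldsymbol x_t)$. It also contributes nothing to $f(0)$, since every run starts at the origin. It follows that

$$f(\boldsymbol x_t)-f_S(\boldsymbol x_t)\ge\frac{c_*^2}{32}-2V,\qquad f(\boldsymbol x_t)-f(0)\ge\frac{c_*^2}{32}-\frac1{4\tau}.$$

For large $\tau$, both are at least $c_0=c_*^2/64$.

**Step 6: removing the units.** We have used at most $CnT$ coordinates, with units in $[(nT)^{-C},1]$. The hypothesis on $\alpha$ makes $\mu$ no larger than any of these units. So $N_i=(\nu_i/\mu)^2$ is a positive integer for every unit $\nu_i$.

Let $\boldsymbol U$ be the isometric embedding that replaces coordinate $x_i$ by $N_i$ ordinary coordinates, each equal to $x_i/\sqrt{N_i}$. Use the loss $f(\boldsymbol U^\top\boldsymbol x;\xi)$. Each copy of coordinate $i$ receives the gradient $g_i\mu/\nu_i$, so its learning rate (2) equals (8).

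The ordinary method therefore produces the iterates $\boldsymbol U\boldsymbol x_t$. Both assumptions and all three conclusions are preserved, and the dimension is at most $CnT\mu^{-2}=CnT(\eta/\alpha)^{2/(pq)}$. □
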